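# Mutual Information of High-Rank Matrix Denoising beyond the Leading Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mutual information between a bi-rotationally invariant $N\times M$ signal and its observation in additive noise. For Gaussian noise, Pourkamali and Macris determined it up to $o(N^2)$ in terms of a spherical integral. We determine it up to $O(N^{0.97})$. The result is a two-term expansion with an explicit coefficient of order $N$. It is uniform over all invariant priors of bounded operator norm, whatever the rank and the spectrum. The expansion is derived from a second theorem, valid for a large class of non-Gaussian invariant noises. That theorem expresses the information density, to the same precision, as an explicit function of the singular values of the observation and of the noise.

## 1 Introduction

In *matrix denoising*, a signal $S\in\mathbb R^{N\times M}$ has to be recovered from
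$$Y=\sqrt\lambda\,S+Z,\tag{1}$$
where $Z$ is independent noise and $\lambda>0$ sets the signal-to-noise ratio. The mutual information $I(S;Y)$ measures what any estimator can learn. We take $M$ comparable to $N$. What is known depends on the rank of $S$.

**Finite rank.** The mutual information is of order $N$. Its limit is known for Gaussian noise and factorized priors [2, 3].

**Sub-linear rank regime.** For symmetric invariant signals, the leading order is a sum of rank-one contributions [4, 5].

**Linear rank regime.** The mutual information is of order $N^2$. Formulas for its limit under Gaussian noise were derived in [5, 6] for symmetric matrices and in [7] for rectangular ones. Using [8], Pourkamali and Macris [1] proved that
$$\frac{I(S;Y)}{NM}\longrightarrow\lambda\alpha\int x^2\,d\mu_\infty(x)-\mathcal J .\tag{2}$$
Here $N/M\to\alpha$, and $\mathcal J$ is the limit of a normalized log-spherical integral. The limiting singular value law $\mu_\infty$ of $S$ must have a density and finite logarithmic energy. Later work treats denoising in free probability [9] and entrywise non-Gaussian noise [10, 11], also at leading order.

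An error $o(N^2)$ hides the entire contribution of any $o(N)$ bounded singular values. To our knowledge the next term of $I(S;Y)$ has not been determined. The rigorous higher-order expansions of full-rank spherical integrals that we know of require small coupling [12, 13].

**Main contributions.**

- For Gaussian noise we sharpen (2) to
$$I(S;Y)=NM\,\mathbb E\iota+N\,\mathbb E\kappa+O(N^{0.97}),$$
with explicit functionals $\iota,\kappa$ of the signal spectrum (Theorem 2). The first is the free entropy expression anticipated by [5, 6, 7]. The new parts are $\kappa$ and the error bound.
- The expansion holds at every fixed signal-to-noise ratio. The spectrum need not converge, and it may have atoms, gaps and outliers. One formula therefore covers the three regimes above.
- For non-Gaussian invariant noise satisfying a one-sided curvature bound, we identify the information density to the same precision (Theorem 1).

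Section 2 treats general noise and Section 3 Gaussian noise. Proofs are in Section 4. Appendix A contains two estimates on the circular ensemble.

*Notation:* Throughout, $N\le M\le KN$, $\alpha=N/M$, $\beta=(M-N)/N$, and $N$ is large in terms of $K$. Constants $C$ and $O(\cdot)$ depend only on $K$. A matrix $X$ has operator norm $\|X\|$, singular values $\gamma_1\le\dots\le\gamma_N$, and empirical singular value distribution $\mu_X$. The symmetrization of $\mu$ is $\bar\mu$, and measures are identified with their densities. We write $h$ for differential entropy and $\widehat f(\xi)=\int e^{i\xi x}f(x)dx$.

## 2 Denoising Model and General Invariant Noise

A random matrix $X$ is *bi-rotationally invariant* if $UXV^\intercal$ has the law of $X$ for all orthogonal $U,V$. We call such a matrix *$K$-regular* if $\mathbb E\|X\|^2\le K$ and it has a positive density $P_X$ for which
$$A\mapsto\ln P_X(A)+\tfrac{KN}{2}\|A\|_{\rm F}^2\quad\text{is convex.}\tag{3}$$

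**Remark 1.** Condition (3) holds for i.i.d. Gaussian entries of variance at least $1/(KN)$. It holds for densities proportional to $\exp(-N\sum_iV(\gamma_i))$ with $V$ even and $V''\le K$. It is preserved by adding an independent matrix, because mixtures of log-convex functions are log-convex.

Put $\Sigma(\nu)=\iint\ln|x-y|\,d\nu(x)d\nu(y)$. Up to normalization, the rectangular free entropy [14] of a measure on $[0,\infty)$ is
$$\chi(\mu)=\alpha\,\Sigma(\bar\mu)+(1-\alpha)\int\ln x\,d\mu(x).$$
Let $\delta=N^{-0.52}$ and $\phi(x)=e^{-|x|/\delta}/(2\delta)$. Smooth the spectrum of $X$ into the probability density $\rho_X=2\,\bar\mu_X*\phi$ on $(0,\infty)$, and define
$$\mathcal F(X)=NM\,\chi(\rho_X)-\frac N2\int_0^\infty\rho_X(x)\ln\big(x\rho_X(x)\big)\,dx .$$

**Theorem 1 (Information density).** *There is a number $c_{N,M}$, depending only on $N$ and $M$, such that every $K$-regular $X$ satisfies*
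$$\mathbb E\,\big|\ln P_X(X)+\mathcal F(X)+c_{N,M}\big|\le CN^{0.97}.\tag{4}$$
*Consequently, in model (1), let $Z$ be $K$-regular and let $S$ be bi-rotationally invariant with $\lambda\mathbb E\|S\|^2\le K$. Then*
$$\mathbb E\,\Big|\ln\frac{P_Z(Z)}{P_Y(Y)}-\mathcal F(Y)+\mathcal F(Z)\Big|\le CN^{0.97},$$
*and in particular $I(S;Y)=\mathbb E\mathcal F(Y)-\mathbb E\mathcal F(Z)+O(N^{0.97})$.*

The function $\mathcal F$ involves neither the prior nor the noise law. Its Shannon entropy term is familiar from log-gas partition functions, where it goes back to Dyson [15] and was established for regular potentials in [16, 17]. Here the law of $Y$ is in general not a log-gas, and its spectrum need not be regular.

## 3 Gaussian Noise

Now $Z$ has i.i.d. $\mathcal N(0,1/N)$ entries. If $\mu_{\sqrt\lambda S}\to\nu$ and the aspect ratio converges to $\alpha$, then $\mu_Y$ converges in probability to the rectangular free convolution $\nu\boxplus_\alpha\mu_{\rm MP}$ with the Marchenko–Pastur singular value law [18, 19].

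### 3.1 The two coefficients

Let $\nu$ be a probability measure on $[0,K]$, and put $\mu=\nu\boxplus_\alpha\mu_{\rm MP}$. This measure has a bounded density. Define
$$G(u)=\int\frac{d\mu(x)}{u-x^2},\qquad\Omega(u)=u\,(1-G(u))^2-\beta\,(1-G(u)).$$
The coefficients are $\iota(\nu)=\chi(\mu)-\chi(\mu_{\rm MP})$ and
$$
\begin{aligned}
\kappa(\nu)={}&-\frac12\lim_{y\downarrow0}\int\ln\Big(\pi\sqrt\alpha\,x\,\mu(x)\,\big|\Omega'\big((x+iy)^2\big)\big|\Big)\,d\mu(x)\\
&-\frac\beta4\ln\big((1-\alpha)\,\Omega'(0^-)\big).
\end{aligned}\tag{5}
$$
The last term is omitted when $\alpha=1$.

### 3.2 Mutual information

**Theorem 2 (Mutual information).** *The limits in (5) exist. The functional $\kappa$ is jointly continuous in $\nu$, for the weak topology, and in $\alpha\in[1/K,1]$, and $\kappa(\delta_0)=0$. For every bi-rotationally invariant prior with $\sqrt\lambda\|S\|\le K$ almost surely,*
$$\Big|I(S;Y)-NM\,\mathbb E\,\iota(\mu_{\sqrt\lambda S})-N\,\mathbb E\,\kappa(\mu_{\sqrt\lambda S})\Big|\le CN^{0.97}.\tag{6}$$

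The bounds on $\|S\|$ and $M/N$ are Assumption 1 of [1]. The further spectral assumptions behind (2) are not needed.

**Remark 2 (All ranks).** If $S$ has rank $o(N)$, continuity of $\kappa$ gives $I(S;Y)=NM\,\mathbb E\iota+o(N)$. This is informative already at rank one. Likewise, (6) gives to leading order the information carried by one spike added to a full-rank signal.

**Remark 3 (Spherical integral).** For deterministic singular values, Bayes' formula gives
$$\mathbb E\ln\iint e^{N\sqrt\lambda\,{\rm Tr}\,S^\intercal UYV^\intercal}\,DU\,DV=\lambda N\|S\|_{\rm F}^2-I(S;Y),$$
where $DU,DV$ are Haar measures. So (6) also gives the second term of the expected log-spherical integral in (2).

**Remark 4 (The correction is not zero).** Let $M=N$ and let $S$ be Haar orthogonal. Then $\mu$ is supported within distance 2 of $\sqrt\lambda$, and Lemmas 4.2 and 4.3 give $\kappa=-\frac14\ln\lambda+O(1)$ as $\lambda\to\infty$. This reflects the term $-N/2$ in the dimension of the orthogonal group.

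We do not claim that the exponent $0.97$ is optimal. For non-Gaussian noise we do not reduce the expectations in Theorem 1 to a closed form.

## 4 Analytical Derivations and Proofs

### 4.1 Proof of Theorem 1

By Remark 1, $Y$ is $4K$-regular, so it suffices to prove (4). Let $P(\gamma)$ be the value of $P_X$ at the rectangular diagonal matrix with entries $\gamma$. On $\mathcal C=\{0<\gamma_1<\dots<\gamma_N\}$ the singular values have density $q=v_{N,M}JP$, where $v_{N,M}$ is a volume constant and
$$J(\gamma)=\prod_{i<j}(\gamma_j^2-\gamma_i^2)\prod_i\gamma_i^{M-N}.$$
We take $c_{N,M}=\ln v_{N,M}+\frac N2\ln\frac{2e}N$.

The function $\Phi(\gamma)=\ln P(\gamma)+\frac{KN}2|\gamma|^2$ is convex, and invariant under signed permutations. Hence, for $\gamma,\gamma'\in\mathcal C$,
$$\sum_{i\ge j}\gamma_i\le\sum_{i\ge j}\gamma_i'\ \text{ for all }j\quad\Longrightarrow\quad\Phi(\gamma)\le\Phi(\gamma').\tag{7}$$
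Indeed, $\gamma$ is then a convex combination of signed permutations of $\gamma'$ [20].

Write $\rho=\rho_X$ and $L=\ln|\cdot|*\phi$. We will use
$$\rho\le\frac1\delta,\qquad|(\ln\rho)'|\le\frac1\delta,\qquad\big|L(x)-\ln|x+i\delta|\big|\le\frac{C\delta^2}{x^2+\delta^2}.\tag{8}$$
The last bound follows from scaling and Taylor's formula, since $\phi$ is centered.

#### 4.1.1 A priori bounds

**Lemma 4.1.** *Let $y\ge1/N$ and $Q_y=\sum_iy^2/(\gamma_i^2+y^2)$. Let $n_I$ count the singular values in the intervals $I$ of a fixed grid of mesh $y$. Then*
$$\mathbb E\big[Q_y^2+(M-N)Q_y\big]\le CN^2y^2,\qquad\mathbb E\sum_In_I^2\le CN^2\sqrt y .$$

*Proof.* Let $\Theta$ be a diffeomorphism of $\mathcal C$ onto a subset of $\mathcal C$ that increases each coordinate. Then $\int q(\Theta\gamma)|\det D\Theta|\,d\gamma\le1$. Jensen's inequality and (7) give
$$\mathbb E\ln\frac{J(\Theta\gamma)|\det D\Theta|}{J(\gamma)}\le\frac{KN}2\,\mathbb E\big(|\Theta\gamma|^2-|\gamma|^2\big).$$

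Take $(\Theta\gamma)_i=\gamma_i+t\gamma_i/(\gamma_i^2+y^2)$, divide by $t$, and let $t\downarrow0$. With $q_i=y^2/(\gamma_i^2+y^2)$, bounded convergence yields
$$\mathbb E\Big[\sum_{i\ne j}q_iq_j+2\sum_iq_i^2+(M-N-1)Q_y\Big]\le KN^2y^2 .$$
The first claim follows because $Q_y\le(1+Q_y^2)/2$.

Next take $(\Theta\gamma)_i=\gamma_i+ti$. Fatou's lemma gives $\mathbb E\sum_{i<j}(j-i)/(\gamma_j-\gamma_i)\le CN^3$. Keeping only the pairs within one interval, we get $\mathbb E\sum_I(n_I^3-n_I)\le CN^3y$. Apply Cauchy–Schwarz with $\sum_In_I=N$. ∎

#### 4.1.2 A pointwise bound on the density

We compare $\gamma$ with a random configuration that is locally in equilibrium and slightly more spread out. Independent blocks with a prescribed mean density are a standard trial state for the electron gas [21].

**Proposition 1.** *We have $-\ln P_X(X)\ge\mathcal F(X)+c_{N,M}-R(X)$, where $R\ge0$ and $\mathbb ER\le CN^{0.96}$.*

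*Proof.* Fix $X$, and put $k=\lceil N^{0.1}\rceil$ and $d=N^{-0.8}$. Cut $(0,\infty)$ into $N$ consecutive cells of $\rho$-mass $1/N$. Group them from the left into blocks of $k$ cells, leaving fewer than $k$ over. Call a block $[a,a+l]$ *good* if $a\ge\delta$ and $l\le d$.

The mass of $\rho$ beyond $\|X\|+1$ is less than $1/N$, and $N\int_0^\delta\rho\le CQ_\delta$. So the number of cells outside good blocks is at most
$$Ck(1+\|X\|)/d+CQ_\delta.\tag{9}$$

A *piece* $B$ is either a good block or one of the remaining cells. It consists of $n\in\{k,1\}$ cells and carries the probability density $\rho_B=(N/n)\rho\mathbf 1_B$. Place $n$ points in $B$ by applying the quantile function $T_B$ of $\rho_B$ to a sample of the circular ensemble ${\rm COE}(n)$ on $[0,1)$ (Appendix A). Do this independently in all pieces. The result is a random $\gamma'\in\mathcal C$ whose mean empirical measure is exactly $\rho$. Write $\mathbb E'$ for the expectation over $\gamma'$.

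*Step 1: convexity.* Let $m_i$ be the mean of $\rho$ on the $i$-th cell. Note that $\rho$ is the law of $|\gamma_\ast+\zeta|$, where $\gamma_\ast$ is a uniformly chosen singular value and $\zeta\sim\phi$. Among events of a given probability, the upper tail of this variable carries the largest integral. Therefore
$$\sum_{i\ge j}m_i\ge\sum_{i\ge j}\mathbb E_\zeta|\gamma_i+\zeta|\ge\sum_{i\ge j}\gamma_i .$$
The vectors $\mathbb E'\gamma'$ and $m$ have the same sum over each piece, so their partial sums differ by at most $kd$.

Obtain $\gamma''$ from $\gamma'$ by adding $kd$ to the largest coordinate. By (7) and Jensen's inequality, $\Phi(\gamma)\le\mathbb E'\Phi(\gamma'')$. Moreover $h(\gamma'')=h(\gamma')$, $J(\gamma'')\ge J(\gamma')$, and
$$\mathbb E'|\gamma''|^2\le|\gamma|^2+2N\delta^2+Ckd(1+\|X\|).$$
Gibbs' inequality $\mathbb E'\ln q(\gamma'')\le-h(\gamma'')$ now gives
$$-\ln P(\gamma)\ge\ln v_{N,M}+h(\gamma')+\mathbb E'\ln J(\gamma')-KN^2\delta^2-CNkd(1+\|X\|).\tag{10}$$

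*Step 2: the trial state.* By independence, the expected interaction between different pieces equals the corresponding part of $NM\chi(\rho)$. Hence
$$h(\gamma')+\mathbb E'\ln J(\gamma')=\mathcal F(X)+\frac N2\ln\frac{2e}N+\sum_B\varepsilon_B,$$
where
$$
\begin{aligned}
\varepsilon_B={}&h(\gamma_B')+\mathbb E'\sum_{i<j\in B}\ln|\gamma_i'^2-\gamma_j'^2|\\
&-\frac{n^2}2\iint\ln|x^2-y^2|\,\rho_B(x)\rho_B(y)\,dx\,dy+\frac n2\int\rho_B\ln\frac{nx\rho_B}{2e}\,dx .
\end{aligned}
$$

For a single cell, $\rho_B\le N/\delta$ and the mean of $\rho_B$ is at most $\|X\|+C$. This gives $\varepsilon_B\ge-C(\ln N+\|X\|)$.

For a good block, (8) gives $\ln T_B'=\ln l+O(d/\delta)$ and
$$\ln|T_B(s)^2-T_B(t)^2|=\ln|s-t|+\ln(2al)+O(d/\delta).$$
The terms in $a$ and $l$ cancel in $\varepsilon_B$. Lemma A.1 then gives $\varepsilon_B=O(\ln^2k+k^2d/\delta)$.

There are at most $N/k$ good blocks. By (9) and Lemma 4.1, the negative part of $\sum_B\varepsilon_B$ has mean $O(N^{0.9}\ln^2N)$. Since $N^2\delta^2=N^{0.96}$, (10) proves the claim. ∎

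#### 4.1.3 The matching bound on the entropy

We screen the logarithmic interaction and average over a sliding grid, following ideas from the theory of Coulomb systems [22, 23]. Put $r=N^{-0.96}$, $\ell=N^{-0.56}$, and
$$u(x)=\int_0^r\Big(1-\frac{|x|}t\Big)_+\frac{dt}t,\qquad\tau(x)=\frac1\ell\Big(1-\frac{|x|}\ell\Big)_+ .$$
Thus $u\ge0$ equals $\ln(r/|x|)-1+|x|/r$ on $[-r,r]$ and vanishes elsewhere. Its Fourier transform is
$$\widehat u(\xi)=\frac\pi{|\xi|}\big(1-a(r|\xi|)\big)\le r,\qquad a(s)=\frac2\pi\int_s^\infty\frac{1-\cos t}{t^2}\,dt.\tag{11}$$
Here $a(s)\asymp(1+s)^{-1}$ and $1-a(s)\asymp\min(s,1)$.

**Proposition 2.** *We have $h(X)\le\mathbb E\mathcal F(X)+c_{N,M}+CN^{0.96}\ln N$.*

*Proof.* Write $h(X)=\ln v_{N,M}+h(\gamma)+\mathbb E\ln J$. The last two terms are bounded above, so they are finite by Proposition 1.

*Step 1: screening.* The function $L_r=\ln|\cdot|+u$ is continuous, with minimum $L_r(0)=\ln(r/e)$. The kernel $L*\phi-L_r+r\tau$ is continuous and integrable. Its Fourier transform is
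$$\frac\pi{|\xi|}\big(1-\widehat\phi^{\,2}\big)-\widehat u+r\widehat\tau,\qquad\widehat\phi(\xi)=\frac1{1+\delta^2\xi^2}.$$
This is nonnegative:

- If $\delta|\xi|\ge1$, then $\widehat\phi^{\,2}\le1/(4\delta|\xi|)\le a(r|\xi|)$ and $\widehat\tau\ge0$.
- If $\delta|\xi|\le1$, the first term is at least $\delta^2|\xi|$, whereas $\widehat u-r\widehat\tau\le r\ell^2\xi^2$.

The kernel is therefore positive definite. Summing it over pairs of the $2N$ points $\pm\gamma_i$ gives
$$N^2\Sigma(\bar\rho)\ge\frac12\sum_{i,j}\sum_\pm(L_r-r\tau)(\gamma_i\pm\gamma_j).$$
Discard $u(\gamma_i+\gamma_j)$ for $i\ne j$. Use (8) to compare $L_r(2\gamma_i)-\ln2$ and $\ln\gamma_i$ with $L(\gamma_i)$. We obtain
$$
\begin{aligned}
\ln J-NM\chi(\rho)\le{}&-\sum_{i<j}u(\gamma_i-\gamma_j)+\frac r2\sum_{i,j}\tau(\gamma_i-\gamma_j)\\
&-\frac N2\int\rho(x)\ln\frac{2rx}e\,dx+R_1,
\end{aligned}\tag{12}
$$
with $R_1=C(M-N+\ln N)Q_\delta+C(r/\ell)Q_\ell^2$. Lemma 4.1 gives $\mathbb ER_1\le CN^{0.96}$.

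*Step 2: boxes.* Fix a grid of mesh $\ell$, with counts $n_I$ and histogram $f_0=\sum_In_I\mathbf 1_I/(N\ell)$. The index of the last occupied interval has mean at most $C/\ell$. So the vector $(n_I)$ has Shannon entropy at most $C\ell^{-1}\ln N$.

Condition on $(n_I)$, drop the nonnegative interactions between different intervals, and apply Gibbs' inequality. With $\mathcal Z_n$ as in Lemma A.2 and $\mathcal Z_0=1$,
$$h(\gamma)-\mathbb E\sum_{i<j}u(\gamma_i-\gamma_j)\le\mathbb E\sum_I\ln\mathcal Z_{n_I}+C\ell^{-1}\ln N .$$
By Lemma A.2 the right side is at most
$$\frac N2\Big(\mathbb Eh(f_0)+\ln\frac{4r}N\Big)-\frac r{2\ell}\mathbb E\sum_In_I^2+C\Big(\frac{\ln N}r+\frac{Nr}\ell+\frac{r^2}{\ell^2}\mathbb E\sum_In_I^2\Big).\tag{13}$$
The last bracket is $O(N^{0.96}\ln N)$ by Lemma 4.1.

*Step 3: the histogram.* Let $f=\mu_X*\phi$, a density on $\mathbb R$. We have $|f_0*\phi/f-1|\le C\ell/\delta$. Also $\int f|\ln f|\le C\ln N$, because $f\le1/\delta$ and $h(f)\le\ln N+h(\phi)$. Thus
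$$h(f_0)\le h(f_0*\phi)\le-\int(f_0*\phi)\ln f\le h(f)+C(\ell/\delta)\ln N .$$
Taking absolute values turns $f$ into $\rho$ and loses at most the entropy of the sign. Since $\int_{-\infty}^0f\le CQ_\delta/N$, this gives $\mathbb Eh(f)\le\mathbb Eh(\rho)+C\sqrt\delta$.

Finally, average over translations of the grid. The mean of $\ell^{-1}\sum_In_I^2$ is $\sum_{i,j}\tau(\gamma_i-\gamma_j)$, so these terms cancel between (12) and (13). Adding the two bounds proves the claim. ∎

The variable $-\ln P_X(X)-\mathcal F(X)-c_{N,M}+R(X)$ is nonnegative by Proposition 1. Its mean is $O(N^{0.96}\ln N)$ by Proposition 2. This proves (4). ∎

### 4.2 Proof of Theorem 2

Absorb $\sqrt\lambda$ into $S$. By Theorem 1, it remains to study $\kappa$ and to compute $\mathbb E\mathcal F(S+Z)$ for deterministic $S$.

#### 4.2.1 The free convolution

For a measure $\mu$ and $z=x+i\eta$ in the upper half-plane $\mathbb C_+$, put
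$$g(z)=\int\frac{d\bar\mu(s)}{z-s},\qquad\theta=-{\rm Im}\,g,\qquad\mathsf e=g'+\frac gz=-2\int\frac{s^2\,d\mu(s)}{(z^2-s^2)^2}.$$
We have $\theta=\eta\int(|z|^2+s^2)|z^2-s^2|^{-2}d\mu$ and $|z/(z^2-s^2)|\le1/\eta$. Therefore
$$|g'|\le\theta/\eta,\qquad|\mathsf e|\le2\theta/\eta,\qquad|\mathsf e'|\le8\theta/\eta^2.\tag{14}$$

Let $Y_t$ be $S$ plus a matrix of independent Brownian motions of variance $t/N$. A superscript $Y$ marks the quantities above for $\mu_{Y_t}$. The function $\mathcal L_t(z)=2N\int\ln(z-s)\,d\bar\mu_{Y_t}(s)$ is a branch of $\ln\det(z^2-Y_tY_t^\intercal)$. The Laplacian acts on functions of the singular values as $\sum_i(\partial_i^2+(\partial_i\ln J)\partial_i)$. Itô's formula gives
$$d\mathcal L_t=\Big[-N(g^Y)^2-N\beta\,g^Y/z+\tfrac12\mathsf e^Y\Big]dt+d(\text{martingale}).\tag{15}$$

Let $\mu_t$ be the limit of $\mu_{Y_t}$ along signals whose spectra tend to a given $\nu$, so that $\mu_0=\nu$ and $\mu_1=\mu$. A subscript $t$ marks the quantities for $\mu_t$, and we omit it when $t=1$. Taking expectations in (15), dividing by $N$, and passing to the limit gives
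$$\partial_t\,2\!\int\ln(z-s)\,d\bar\mu_t(s)=-g_t^2-\beta g_t/z.\tag{16}$$

Define the characteristic ending at $z$ by
$$\dot z_t=g_t(z_t)+\frac\beta{2z_t},\qquad z_1=z,\qquad\eta_t={\rm Im}\,z_t .$$
Then $-\dot\eta_t=\theta_t(z_t)+\beta\eta_t/(2|z_t|^2)$, which lies in $[0,C/\eta_t]$. Hence $z_t$ exists on $[0,1]$, and
$$\int_0^1\frac{\theta_t(z_t)}{\eta_t}\,dt\le\frac12\ln\Big(1+\frac C{\eta^2}\Big).\tag{17}$$

By (16), $\frac d{dt}g_t(z_t)=\beta g_t(z_t)/(2z_t^2)$. Put $\tilde g=g+\beta/z$, $A_t=z-(1-t)g(z)$ and $B_t=z-(1-t)\tilde g(z)$. Using $\tilde gA_t-gB_t=\beta$, one checks that the two differential equations are solved by
$$z_t=\sqrt{A_t}\sqrt{B_t},\qquad g_t(z_t)=g(z)\,z_t/A_t.\tag{18}$$
In particular $z_0^2=\Omega(z^2)$. Since $\eta_t^2\ge{\rm Im}\,A_t\,{\rm Im}\,B_t$, we have
$$\eta_t\ge\eta+(1-t)\theta(z),\qquad\text{and}\qquad\eta_t^2\ge y^2+(1-t)\beta\ \text{ if }z=iy.\tag{19}$$

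The next lemma is a rectangular form of estimates of Biane [24]. Lemma 3 of [10] is closely related.

**Lemma 4.2.** *For every compactly supported $\nu$,*
$$\theta\le1,\qquad\beta\int x^{-2}d\mu\le1,\qquad\int_0^\infty\xi\,|\widehat{\bar\mu}(\xi)|^2\,d\xi\le\frac32 .$$
*The middle bound is void when $\beta=0$.*

*Proof.* Write $A=A_0$ and $B=B_0$. At $t=0$, (18) gives
$$g=\int\frac{d\nu(s)}{B-s^2/A},\qquad\tilde g=\int\frac{d\nu(s)}{A-s^2/B}+\frac\beta A.\tag{20}$$
Thus $\theta\le1/{\rm Im}\,B$, and so $\theta(\theta+\beta\eta/|z|^2)\le1$. This gives the first bound. Taking $z=iy$ with $y\downarrow0$ gives the second.

The right sides of (20) map $(A,B)\in\mathbb C_+^2$ holomorphically into the lower half-plane. By the Schwarz–Pick lemma, both $|g'|/|{\rm Im}\,g|$ and $|\tilde g'|/|{\rm Im}\,\tilde g|$ are at most
$$\max\big(|1-g'|/{\rm Im}\,A,\ |1-\tilde g'|/{\rm Im}\,B\big).$$
Also ${\rm Im}\,A\ge|{\rm Im}\,g|$ and ${\rm Im}\,B\ge|{\rm Im}\,\tilde g|$. Hence $|g'|\le|1-g'|$ or $|\tilde g'|\le|1-\tilde g'|$. In both cases ${\rm Re}\,g'\le\frac12+\beta/|z|^2$. Therefore
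$$\int_0^\infty\xi e^{-y\xi}|\widehat{\bar\mu}(\xi)|^2d\xi=\int{\rm Re}\,g'(x+iy)\,d\bar\mu(x)\le\frac32 .$$
Let $y\downarrow0$. ∎

It follows that $\mu$ has density at most $2/\pi$ and, by scaling, that $\theta_t\le t^{-1/2}$. With $\Pi_y$ the Poisson kernel, we also get
$$\|\bar\mu*\Pi_y-\bar\mu\|_2\le C\sqrt y,\qquad\|\bar\mu*\phi-\bar\mu\|_2\le C\sqrt\delta.\tag{21}$$

#### 4.2.2 The coefficient $\kappa$

The characteristic equation gives $\frac d{dt}\ln(z_t\,\partial_zz_t)=\mathsf e_t(z_t)$. Hence
$$b(z):=\frac12\int_0^1\mathsf e_t(z_t)\,dt=-\frac12\ln\Omega'(z^2).$$
Put $\Upsilon(y)=\int{\rm Re}\,b(x+iy)\,d\bar\mu(x)$.

**Lemma 4.3.** *The limits below exist, and for $0<y\le1$,*
$$|\Upsilon(y)-\Upsilon(0^+)|\le C\sqrt y\,\ln(2/y),\qquad\beta\,|b(iy)-b(i0^+)|\le C\sqrt y .$$
*The second statement concerns $\beta>0$. Also $|\Upsilon(0^+)|\le C$. The constants depend on ${\rm supp}\,\mu$ only through the length of its unit neighborhood.*

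*Proof.* By (14) and (17), $|b(z)|\le\frac12\ln(1+C/\eta^2)$. By (21) and the tail bound for $\Pi_s$, we have $\|\bar\mu*\Pi_s-\bar\mu\|_1\le C\sqrt s$ for $s\le1$. For $0<s\le y$, the Poisson formula gives
$$|\Upsilon(y+s)-\Upsilon(y)|=\Big|\int{\rm Re}\,b(x+iy)\,(\bar\mu*\Pi_s-\bar\mu)(x)\,dx\Big|\le C\sqrt y\ln(2/y).$$
Summing over dyadic scales proves the statements on $\Upsilon$.

Now let $\beta>0$, $s=1-t$ and $T(y)=\int(x^2+y^2)^{-1}d\mu\le1/\beta$. The characteristic ending at $iy$ is purely imaginary, with
$$\eta_t(y)^2=(1+sT)\big(y^2(1+sT)+s\beta\big).$$
So $b(iy)$ is real and $\Omega'(-y^2)>0$. Differentiating the definition of $\Omega$, this implies $\beta\int(x^2+y^2)^{-2}d\mu\le(1+T)^2$. That is, $1/(1+T)$ is $\beta^{-1}$-Lipschitz as a function of $y^2$. It follows that
$$|\ln\eta_t(y)-\ln\eta_t(0)|\le Cy^2/(s\beta^2).$$
For $\eta^2\ge s\beta$, (14) and $\theta_t\le t^{-1/2}$ give $|\mathsf e_t(i\eta)|+\eta|\mathsf e_t'(i\eta)|\le10(st\beta)^{-1/2}$. Therefore
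$$\beta|b(iy)-b(i0^+)|\le C\sqrt\beta\int_0^1\frac{\min\big(1,y^2/(s\beta^2)\big)}{\sqrt{s(1-s)}}\,ds\le C\sqrt\beta\min(1,y/\beta)\le C\sqrt y.\qquad∎$$

Thus (5) is well defined, and
$$\kappa(\nu)=\Upsilon(0^+)+\frac\beta2b(i0^+)-\frac12\int\mu\ln(x\mu)\,dx-k_\alpha,\tag{22}$$
where $k_\alpha=\frac12\ln(\pi\sqrt\alpha)+\frac\beta4\ln(1-\alpha)$.

For $v\in[0,1]$ and $v'\ge0$ one has $|v'\ln v'-v\ln v|\le C(|v'-v|^{1/2}+|v'-v|^2)$. Fix $R_0=R_0(K)$ with ${\rm supp}\,\mu\subset[0,R_0]$ for all $\nu$ on $[0,K]$. For $f\ge0$ we get
$$\Big|\int_0^{R_0}\big[f\ln(xf)-\mu\ln(x\mu)\big]dx\Big|\le C\big(\|f-\mu\|_2^{1/2}+\|f-\mu\|_2^2\big).\tag{23}$$

*Continuity.* The measure $\mu$ depends weakly continuously on $(\nu,\alpha)$, because it is the limit along every approximating sequence of signals. So $\Upsilon(y)$ and $\beta b(iy)$ are continuous for fixed $y$, and Lemma 4.3 passes this to their limits. By (21), $\mu$ is also continuous in $L^2$. Then (22) and (23) show that $\kappa$ is continuous.

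*The value at $\delta_0$.* For $\nu=\delta_0$, (20) gives $u=1+\alpha^{-1}+\Omega+(\alpha\Omega)^{-1}$. On the support, $\Omega=e^{i\vartheta}/\sqrt\alpha$ with $0\le\vartheta\le\pi$, and
$$|\Omega'|=\frac1{2\sin\vartheta},\qquad x\mu(x)=\frac{2\sin\vartheta}{\pi\sqrt\alpha}.$$
Also $\Omega'(0^-)=1/(1-\alpha)$ if $\alpha<1$. Hence $\kappa(\delta_0)=0$.

#### 4.2.3 Rigidity and the mean log-determinant

From now on $\nu=\mu_S$. Put
$$D_t(x)=2N(\bar\mu_{Y_t}-\bar\mu_t)\big((x,\infty)\big),\qquad W_t(z)=2N\int\ln(z-s)\,d(\bar\mu_{Y_t}-\bar\mu_t)(s).$$
The next proof uses the characteristics method of Huang and Landon [25].

**Lemma 4.4.** *For every $S$, with no bound on its norm, and all $x\in\mathbb R$ and $t\in[0,1]$, we have $\mathbb ED_t(x)^2\le CN^{0.01}$.*

*Proof.* By scaling we may take $t=1$. Let $\epsilon=1/400$, and suppose first that
$$N\eta\,(\eta+\theta(z))\ge N^{2\epsilon}.\tag{24}$$
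Then $\eta\ge1/(2N)$, and $\int_0^1dt/(N\eta_t^2)\le N^{-2\epsilon}$ by (19).

Let $\Delta_t=(g^Y-g_t)(z_t)$, so that $\Delta_0=0$. Differentiating (15) and (16) in $z$ gives
$$d\Delta_t=\Big[\Big(\frac\beta{2z_t^2}-(g^Y)'\Big)\Delta_t+\frac{(\mathsf e^Y)'}{4N}\Big]dt+d\mathcal M_t .$$
The martingale $\mathcal M$ has quadratic variation rate $N^{-1}\sum_i|\partial_{\gamma_i}g^Y|^2\le4\theta^Y/(N^2\eta_t^3)$. By (14) and the formula for $\dot\eta_t$,
$$\frac{\dot\eta_t}{\eta_t}+\Big|\frac\beta{2z_t^2}-(g^Y)'\Big|\le\frac{|\Delta_t|}{\eta_t}.$$
Itô's formula for $V_t=(1+N^2\eta_t^2|\Delta_t|^2)^{1/2}$ therefore gives
$$dV_t\le\Big[\frac{V_t^2}{N\eta_t^2}+C\frac{\theta^Y}{\eta_t}\Big]dt+d\mathcal M_t',\qquad d\langle\mathcal M'\rangle_t\le4\frac{\theta^Y}{\eta_t}\,dt,$$
with a real martingale $\mathcal M'$. Note that $\theta^Y\le\theta_t+V_t/(N\eta_t)$.

Stop when $V_t$ reaches $N^\epsilon$. Until then, by (17), the integrated drift and $\langle\mathcal M'\rangle$ are at most $C\ln N$. The exponential martingale inequality bounds the probability of stopping by $\exp(-N^{2\epsilon}/(C\ln N))$. Since $V_t\le1+2N$ always,
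$$\|g^Y(z)-g(z)\|_{L^2(\mathbb P)}\le\frac{CN^\epsilon}{N\eta}\quad\text{under (24).}\tag{25}$$

For fixed $x$, the left side of (24) increases with $\eta$. Let $z_*=x+i\eta_*$ give equality. We integrate $W_1'=2N(g^Y-g)$ vertically from $z_*$ to infinity. Use (25) for $\eta\le N$. For $\eta>N$ use $|g^Y-g|\le(\|Z\|+C)/\eta^2$, which follows from Weyl's inequality. This gives $\|W_1(z_*)\|_{L^2(\mathbb P)}\le CN^\epsilon\ln N$.

Finally, $\pi D_1(x)={\rm Im}\,W_1(x+i0)$ almost surely, and
$$\Big|\arctan\frac\eta v-\frac{\eta v}{v^2+\eta^2}\Big|\le\frac{C\eta^2}{v^2+\eta^2}.$$
Hence
$$|\pi D_1(x)-{\rm Im}\,W_1(z_*)|\le CN\eta_*\big(|g^Y-g|+\theta\big)(z_*).$$
The right side has $L^2(\mathbb P)$ norm at most $CN^{2\epsilon}$. ∎

The bias of smooth linear statistics in this model was studied in [26]. We need a version that is uniform in $S$ and valid near the real axis.

**Lemma 4.5.** *For all $z\in\mathbb C_+$,*
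$$|\mathbb EW_1(z)-b(z)|\le CN^{-0.99}\int_0^1\eta_t^{-2}\,dt .$$

*Proof.* By (15) and (16),
$$\frac d{dt}\mathbb EW_t(z_t)=-N\,\mathbb E\Delta_t^2+\frac12\mathbb E\,\mathsf e^Y(z_t),\qquad W_0=0 .$$
As functions of $s$, the kernels $1/(z-s)$ and $s^2/(z^2-s^2)^2$ have total variation at most $C/\eta$ and $C/\eta^2$. Integrate by parts and apply Lemma 4.4. This shows that $N\mathbb E|\Delta_t|^2$ and $\mathbb E|\mathsf e^Y-\mathsf e_t|(z_t)$ are both at most $CN^{-0.99}\eta_t^{-2}$. ∎

#### 4.2.4 Concluding the proof

Write $D=D_1$ and $w={\rm Re}\,W_1$. Enlarge $R_0$ so that $\|Y\|>R_0-1$ has exponentially small probability. Lemma 4.4 and the Gaussian tail of $\|Z\|$ give $\mathbb E\|D\|_2^2\le CN^{0.01}$. On the real line, $w$ is $\pm\pi$ times the Hilbert transform of $D$, so $\|w\|_2=\pi\|D\|_2$.

Let $f=(\bar\mu_Y-\bar\mu)*\phi=-D*\phi'/(2N)$. Expanding the quadratic functional $\chi$ gives
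$$
\begin{aligned}
NM\chi(\rho_Y)={}&N^2\Big[\Sigma(\bar\mu*\phi)+\beta\!\int\!L\,d\mu\Big]+N^2\Sigma(f)\\
&+N\!\int\!w\,d(\bar\mu*\phi*\phi)+\frac{N\beta}2(w*\phi)(0).
\end{aligned}
$$
We estimate the four terms in turn.

*First term.* By Lemma 4.2,
$$0\le\Sigma(\bar\mu*\phi)-\Sigma(\bar\mu)=\int_0^\infty(1-\widehat\phi^{\,2})\,|\widehat{\bar\mu}|^2\,\frac{d\xi}\xi\le3\delta^2 .$$
By (8) and Lemma 4.2, $\beta\int|L-\ln x|\,d\mu\le C\beta\delta^2\int x^{-2}d\mu\le C\delta^2$. So the first term is $NM\chi(\mu)+O(N^{0.96})$.

*Second term.* We have $N^2|\Sigma(f)|=N^2\int_0^\infty|\widehat f|^2d\xi/\xi\le C\|D\|_2^2/\delta$. Its mean is $O(N^{0.53})$.

*Third term.* Take $y=N^{-1/4}$. By (21) and Cauchy–Schwarz, replacing $\phi*\phi$ by $\Pi_y$ changes the mean by $O(N^{0.88})$. The term becomes $N\int w(x+iy)\,d\bar\mu(x)$. By Lemmas 4.5 and 4.3, its mean is $N\Upsilon(0^+)+O(N^{0.88})$.

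*Fourth term.* By (8) and Lemmas 4.1 and 4.2,
$$\beta\,\mathbb E|(w*\phi)(0)-w(i\delta)|\le CN\delta^2 .$$
Here Lemma 4.1 is applied to a Haar rotation of $Y$. By Lemma 4.5 and (19), $\beta|\mathbb Ew(i\delta)-b(i\delta)|\le CN^{-0.99}\ln N$. With Lemma 4.3, the mean of the fourth term is $\frac{N\beta}2b(i0^+)+O(N^{0.96})$.

It remains to treat the Shannon term of $\mathcal F$. By (21),
$$\mathbb E\|\rho_Y-\mu\|_2^2\le CN^{0.01}(N\delta)^{-2}+C\delta\le C\delta .$$
The region $x>R_0$ and the event $\|Y\|>R_0-1$ contribute less than any power of $1/N$. So (23) gives
$$\mathbb E\int\rho_Y\ln(x\rho_Y)\,dx=\int\mu\ln(x\mu)\,dx+O(\delta^{1/4}).$$

Collecting these estimates and using (22),
$$\mathbb E\mathcal F(S+Z)=NM\chi(\mu)+N\big(\kappa(\mu_S)+k_\alpha\big)+O(N^{0.96}),$$
uniformly over $\|S\|\le K$. Average over the prior, subtract the case $S=0$, and apply Theorem 1. This proves (6). ∎

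## Appendix A. The Circular Orthogonal Ensemble

The ensemble ${\rm COE}(n)$ has density $\mathcal D_n^{-1}\prod_{i<j}|2\sin\pi(s_i-s_j)|$ on $0\le s_1<\dots<s_n<1$. As a point process on $\mathbb R/\mathbb Z$ it is rotation invariant. Dyson's integral [15] and Stirling's formula give
$$\mathcal D_n=\frac{\Gamma(1+n/2)}{n!\,\Gamma(3/2)^n},\qquad\ln\mathcal D_n=\frac n2\ln\frac{2e}{\pi n}+O(1).$$

Let $p_j=\sum_me^{2\pi ijs_m}$. We compare these variables with independent centered complex Gaussians having $\mathbb E|p_j|^2=2j$. The Jack polynomials of parameter 2, written in terms of the $p_j$, are orthogonal under both laws [27, §VI.10], [28]. For a partition with at most $n$ rows, the ratio of the circular to the Gaussian squared norm is
$$\prod_{(i,j)}\frac{n+2j-i-1}{n+2j-i}\le1,$$
the product running over its boxes. For other partitions the ratio is zero.

So the $L^2$ norm of any polynomial in $p_1,p_2,\dots$ is at most its Gaussian norm. In particular, for finite sums,
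$$\mathbb E|p_j|^2\le2j,\qquad\mathbb E\big|e^{\sum c_jp_j}\big|^2\le e^{2\sum j|c_j|^2}.$$
Average the second bound over independent complex Gaussians $c_j$ of variance $a_j/(2j)$, where $0\le a_j<1$. This gives
$$\mathbb E\exp\sum_j\frac{a_j}{2j}|p_j|^2\le\prod_j(1-a_j)^{-1}.\tag{26}$$

**Lemma A.1.** *For $s\sim{\rm COE}(k)$ with $k\ge2$,*
$$h(s)+\mathbb E\sum_{i<j}\ln|s_i-s_j|-\frac{k^2}2\iint_{[0,1]^2}\ln|x-y|\,dx\,dy=\frac k2\ln\frac{4e}k+O(\ln^2k).$$

*Proof.* Write $\ln|x|=\ln|2\sin\pi x|-\ln2\pi+\psi(x)$, where $\psi(x)=\ln(\pi x/\sin\pi x)$. The left side equals
$$\ln\mathcal D_k+\frac k2\ln2\pi+\frac12\Big[\mathbb E\sum_{i,j}\psi(s_i-s_j)-k^2\iint\psi(x-y)\,dx\,dy\Big].$$
By rotation invariance we may replace $\psi$ by the periodic function $\tilde\psi$ that equals $(1-x)\psi(x)+x\psi(1-x)$ on $[0,1]$. This function is continuous on the circle. On $[0,1]$ it differs from $-x\ln x-(1-x)\ln(1-x)$ by a smooth function. Its Fourier coefficients are therefore $O(j^{-2}\ln2j)$.

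The bracket is thus bounded in absolute value by $C\sum_{j\ge1}j^{-2}\ln(2j)\min(2j,k^2)=O(\ln^2k)$. ∎

**Lemma A.2.** *Let $u,r,\ell$ be as in Section 4.1.3, and put $\ell'=\ell+r$. For $1\le n\le N$, the integral*
$$\mathcal Z_n=\frac1{n!}\int_{[0,\ell]^n}e^{-\sum_{i<j}u(x_i-x_j)}\,dx$$
*satisfies*
$$\ln\mathcal Z_n\le\frac n2\ln\frac{4r\ell'}n-\frac{rn^2}{2\ell'}+C\frac\ell r\ln N .$$

*Proof.* On $[-\ell,\ell]$, the function $u$ equals its $\ell'$-periodization $u^\circ$. With $a_j=a(2\pi jr/\ell')$, (11) gives
$$u^\circ(\ell's)=\frac r{\ell'}-\ln|2\sin\pi s|-\sum_{j\ge1}\frac{a_j}j\cos2\pi js .$$
Letting $s\to0$ shows that $\sum_ja_j/j=r/\ell'+\ln\big(e\ell'/(2\pi r)\big)$. Enlarging the domain of integration to $[0,\ell']^n$, we get
$$\mathcal Z_n\le\ell'^{\,n}\,\mathcal D_n\exp\Big(-\frac{rn^2}{2\ell'}-\frac n2\ln\frac{e\ell'}{2\pi r}\Big)\;\mathbb E\exp\sum_{j\ge1}\frac{a_j}{2j}|p_j|^2 .$$
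Since $|p_j|\le N$, the modes $j>N^3$ contribute $O(1)$ to the exponent. For the others use (26), together with $-\sum_{j\le N^3}\ln(1-a_j)\le C(\ell/r)\ln N$. ∎
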